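\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{On the Computational Advantage of Privileged Information:\\ Matching Privileged ERM in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

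\begin{abstract}
In \emph{Learning Using Privileged Information}, training examples carry extra features that are missing at test time. \citet{sharoni} showed that the guarantees of Privileged ERM do not improve on those of standard ERM once the privileged class has a large capacity, and suggested that such information might instead help computationally. We prove that it does. Suppose that an unknown affine function of the privileged features, with values in $[0,1]$, upper bounds the zero-one loss of an unknown halfspace. We give an algorithm whose error is at most the mean of this function plus $\epsilon$, and whose running time is polynomial in both dimensions and in $1/\epsilon$. It needs no margin and no other assumption on the distribution. On arbitrary distributions, the same algorithm matches the optimum of the non-convex Privileged ERM objective with the hinge loss. The algorithm minimizes a convex loss, and predicts by solving a zero-sum game in which two players propose competing values for the missing features. Under standard hardness assumptions, no efficient algorithm has this guarantee if it disregards the privileged information, or if it outputs a halfspace. We further show that the guarantee does not extend to thresholded affine functions, nor, for statistical query algorithms, to affine functions that may exceed one.
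\end{abstract}

\section{INTRODUCTION}

A learner often knows more about its training examples than its classifier will know about future examples. The paradigm of \emph{Learning Using Privileged Information} \citep{vapnik} models this by adding to each training pair $(x,y)$ a vector $x^*$ of privileged features. The output classifier receives only $x$. The basic question is what can be gained from features that the classifier never sees.

For example, consider medical records pooled from many laboratories. Each laboratory serves its own population. Some of them, or some combinations of laboratory and equipment, produce unreliable labels, and it is not known which. The origin of a record is available in the archive, but the classifier must be applied without it. One would like to find out which records to ignore, and fit a classifier to the rest. Privileged ERM \citep{pechyony} does this by optimizing jointly over a classifier $h(x)$ and a \emph{correcting function} $\phi(x^*)$, which marks the ignored examples.

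\citet{sharoni} showed that their generalization bound for Privileged ERM is better than the standard ERM bound only if the correcting functions have a VC dimension not much larger than that of the classifiers. They proposed that beyond this limit the benefit could be computational: by helping to ignore outliers, privileged information might bring a surrogate loss closer to the true loss. The difficulty is that Privileged ERM is itself intractable. When the correcting functions have a large capacity, there are exponentially many candidate sets of outliers, and choosing among them is NP-hard.

In this work, we show that for linear classes the choice does not have to be made. Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm whose output $\hat h$ satisfies, with high probability,
\[
\P[\hat h(X)\neq Y]\le \E[\phi(X^*)]+\epsilon
\]
for every halfspace $h$ and affine function $\phi$ such that $\one[h(X)\neq Y]\le\phi(X^*)\le1$ almost surely. The examples, their labels and their privileged features may depend on each other in any way, and the privileged dimension may be much larger than the non-privileged one. A more general result (Theorem~\ref{thm:general}) allows errors that $\phi$ does not explain. These are charged by the hinge loss, while an ignored example costs one, however far it lies on the wrong side of the hyperplane. The algorithm recovers neither $h$ nor $\phi$. It uses a convex program to learn the payoff of a zero-sum game over privileged vectors, and classifies a new example by the value of this game.

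We then compare this guarantee with what other algorithms can achieve. On the family of distributions in which the privileged information explains the errors of the best halfspace, high-capacity privileged information leaves the sample complexity unchanged, but takes the running time from super-polynomial to polynomial, under a standard assumption. Two lower bounds show that neither the linearity of $\phi$ nor the constraint $\phi\le1$ can be dropped. Lastly, we show that when the privileged information is categorical, halfspaces can be replaced by any class for which a consistent hypothesis can be found efficiently.

\section{RELATED WORK}

\citet{vapnik} introduced privileged learning together with SVM+, which models the slack variables of an SVM by an affine function of $x^*$. SVM+ is convex, but its correcting function must dominate the hinge loss, so an outlier is charged at least its full hinge loss. In \citet{lapin}, it is shown that SVM+ solutions are also solutions of a weighted SVM. Statistical aspects of privileged learning are studied in \citet{pechyony}, \citet{jung}, \citet{sharoni} and \citet{bokovb}. In \citet{provodin}, the evidence that existing methods benefit from privileged information is critically examined.

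Computational advantages of additional training information are known in other models. In \citet{trimbach}, the help comes from a teacher. \citet{lu} and \citet{karchmer} separate multimodal from unimodal learning, and \citet{bokova} prove advantages for privileged features supplied by a quantum computer. These separations use specially constructed tasks. We are not aware of an earlier efficient algorithm that attains the value of Privileged ERM for halfspaces and a high-capacity class of correcting functions.

Without privileged information, agnostic learning of halfspaces is hard for proper algorithms \citep{guruswami} and, under stronger assumptions, for all algorithms \citep{daniely,tiegel}. In \citet{xu}, a hinge loss with a free ignoring variable for each example is relaxed to a semidefinite program. Learning from heterogeneous sources that may be adversarial or inconsistent is studied in \citet{qiao} and \citet{deng}, where the source of a test example is known.

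Our algorithm draws on several known ideas. Deciding a question from the submissions of two opposing provers is the idea of symmetric alternation \citep{canetti,russell} and of debate \citep{irving}. In \citet{wang}, privileged features are treated as latent variables of a max-margin model. Our loss has the form of a structured hinge loss \citep{tsochantaridis}. We replace products of unknowns by new unknowns, as in the algorithm of \citet{arora} for structured noise, and round by a threshold as in \citet{kalai}. The new ingredient is a tractable game whose convex loss is bounded by the Privileged ERM objective.

\section{PRELIMINARIES AND SETTING}

Let $\cX$ and $\cX^*$ be the sets of points in the unit balls of $\reals^d$ and $\reals^{d^*}$ whose coordinates are integer multiples of $2^{-b}$, and let $\cY=\{-1,1\}$. The learner receives i.i.d.~triplets $z=(x,x^*,y)$ from an unknown distribution $\cD$ over $\cX\times\cX^*\times\cY$. It outputs a classifier $\hat h:\cX\to\cY$, whose error is $\err(\hat h,\cD):=\P[\hat h(X)\neq Y]$. Given $\epsilon,\delta\in(0,1)$, an algorithm is \emph{efficient} if its sample size, its running time, and the time needed to evaluate $\hat h$ are polynomial in $d,d^*,b,1/\epsilon$ and $\log(1/\delta)$.

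Denote $\bar x:=(1,x)$, where the added coordinate has index $0$, and $[t]_+:=\max(t,0)$. All norms are Euclidean; for matrices and tensors, this is the Frobenius norm. Let $\cH$ be the class of halfspaces $x\mapsto\sign\ip{w}{\bar x}$, with $\sign(0)=1$, and let $\OPT(\cD):=\min_{h\in\cH}\err(h,\cD)$. As in SVM+, correcting functions are affine: $\phi_v(x^*):=\ip{v}{\bar x^*}$.

For a binary correcting function $\phi$, Privileged ERM in the form studied by \citet{sharoni} minimizes the sample average of
\begin{equation}\label{eq:perm}
\max\{\phi(x^*),\one[h(x)\neq y]\}=\phi(x^*)+(1-\phi(x^*))\,\one[h(x)\neq y].
\end{equation}
The two terms give the \emph{ignored weight} and the \emph{unexplained error}. Since $\phi\equiv0$ is allowed, competing with Eq.~(\ref{eq:perm}) on all distributions includes standard agnostic learning. We therefore either exclude unexplained errors or charge them by a surrogate loss. The first option gives the benchmark
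\[
\PR(\cD):=\inf\big\{\E[\phi_v(X^*)]\ \big|\ h\in\cH,\ v\in\reals^{d^*+1},\ \one[h(X)\neq Y]\le\phi_v(X^*)\le1\text{ a.s.}\big\}.
\]
For the second option, let $\ell(s):=\frac12[1-s]_+$ be the hinge loss, normalized to agree with the zero-one loss at $s=\pm1$. For $R\ge1$, define
\[
\PR^{\mathrm{hinge}}_R(\cD):=\inf\E\big[\phi_v(X^*)+(1-\phi_v(X^*))\,\ell(Y\ip{w}{\bar X})\big],
\]
where the infimum is over $\|w\|,\|v\|\le R$ such that $\phi_v(X^*)\in\{0,1\}$ almost surely. We also consider a soft version, which has no almost-sure constraint. An example is given the weight $\tau(x^*):=(\bar x^*)^\top M\bar x^*$, and
\[
\PR^{\mathrm{soft}}_R(\cD):=\inf\tfrac12\E\big[(1-\tau(X^*))^2+[1-\tau(X^*)\,Y\ip{w}{\bar X}]_+^2\big],
\]
where the infimum is over $\|w\|\le R$ and positive semidefinite $M$ with $\|M\|\le R$. An example of weight zero costs one, and an example of weight one costs half its squared hinge loss.

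By using a feature map, affine correcting functions cover any binary class that lies in the span of polynomially many efficiently computable features. For instance, if $x^*$ is the indicator vector of one of $d^*$ sources, then each of the $2^{d^*}$ sets of sources can be ignored. If $x^*$ lists the (rescaled) monomials of degree at most $k$ in $n$ privileged bits, then $d^*\le(n+1)^k$, and every decision tree of depth $k$ is a correcting function.

\section{MATCHING PRIVILEGED ERM IN POLYNOMIAL TIME}\label{sec:alg}

In this section, we prove the following two theorems.

\begin{theorem}\label{thm:main}
There is an efficient algorithm that, for every distribution $\cD$, outputs with a probability at least $1-\delta$ a classifier $\hat h:\cX\to\cY$ such that
\[
\err(\hat h,\cD)\le\PR(\cD)+\epsilon.
\]
\end{theorem}

\begin{theorem}\label{thm:general}
There is an algorithm that, given $R\ge1$, for every distribution $\cD$, outputs with a probability at least $1-\delta$ a classifier $\hat h:\cX\to\cY$ such that
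\[
\err(\hat h,\cD)\le\min\big\{\PR^{\mathrm{hinge}}_R(\cD),\ \PR^{\mathrm{soft}}_R(\cD)\big\}+\epsilon.
\]
The algorithm is efficient, with an additional polynomial dependence on $\log R$.
\end{theorem}

The coefficient of the ignored weight cannot be reduced: if $X$ is constant and $\phi$ marks the minority label, then no classifier has an error below $\E[\phi(X^*)]$. Note also that if $\ip{w}{\bar X}$ takes values in $\{-1,1\}$, then the hinge objective is exactly the expectation of Eq.~(\ref{eq:perm}), including the unexplained error.

We first explain the idea. Suppose that $w$ and a binary $\phi$ were known, and put $g:=1-\phi$. Given $x$, a player arguing for the label $1$ presents a privileged vector $a$, and a player arguing for $-1$ presents a vector $a'$. The second player pays the first
\[
g(a)-g(a')+\ip{w}{\bar x}\,g(a)g(a').
\]
Now let the player of the true label present the true $x^*$. If the example is not ignored, this secures at least $\min\{1,y\ip{w}{\bar x}\}$ against every reply. If it is ignored, this secures at least $-1$, because the score $\ip{w}{\bar x}$ is multiplied by zero. The hinge loss of the secured amount is thus at most $\phi+(1-\phi)\ell(y\ip{w}{\bar x})$. The secured amount is concave in the coefficients of the payoff, so a payoff that is at least as good can be found by convex optimization. At test time $x^*$ is not needed, since optimal play is at least as good as presenting $x^*$.

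Two obstacles remain. The opponent may present a vector outside the unknown support of $X^*$, where $g$ can take any value. In addition, every game that the learner considers must be efficiently solvable. We handle both by letting the players choose moment matrices, and by learning a convex penalty as part of the payoff.

Let $V$ be the space of symmetric $(d^*+1)\times(d^*+1)$ matrices. The strategy set of both players is
\[
\cK:=\{B\in V\mid B\succeq0,\ B_{00}=1,\ \tr(B)\le2\}.
\]
For every $x^*\in\cX^*$, the matrix $\Psi(x^*):=\bar x^*(\bar x^*)^\top$ is in $\cK$. A game is described by $\theta=(U,Q,T)$, where $U\in V$, $Q$ is a symmetric operator on $V$, and $T\in\reals^{d+1}\otimes V\otimes V$. The dimension of $\theta$ is $p=O(d\,(d^*)^4)$. Define
\begin{align*}
q_\theta(B)&:=\ip{U}{B}+\ip{B}{QB},\\
J_\theta(x,A,B)&:=q_\theta(B)-q_\theta(A)+\ip{T}{\bar x\otimes A\otimes B},\\
f_\theta(x)&:=\max_{A\in\cK}\min_{B\in\cK}J_\theta(x,A,B).
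\end{align*}
The value $f_\theta$ uses no privileged information. For a training example $z=(x,x^*,y)$, define the secured amount and the \emph{game loss} by
\[
\mu_\theta(z):=\begin{cases}\min_{B\in\cK}J_\theta(x,\Psi(x^*),B)&y=1,\\ \min_{A\in\cK}\big(-J_\theta(x,A,\Psi(x^*))\big)&y=-1,\end{cases}
\qquad L_\theta(z):=\ell(\mu_\theta(z)).
\]
Lastly, set $W:=400R^6/\epsilon$ and $\Theta:=\{\theta\mid Q\succeq0,\ \|\theta\|\le W\}$.

The first lemma shows that the game loss is a convex upper bound on the hinge loss of $f_\theta$.

\begin{lemma}\label{lem:sound}
For every $z=(x,x^*,y)$, the function $\theta\mapsto L_\theta(z)$ is convex and $5$-Lipschitz, and $\ell(yf_\theta(x))\le L_\theta(z)$.
\end{lemma}
\begin{proof}
We have $J_\theta(x,A,B)=\ip{\theta}{F}$ for $F:=(B-A,\ B\otimes B-A\otimes A,\ \bar x\otimes A\otimes B)$. For $A,B\in\cK$, we have $\|A\|,\|B\|\le2$ and $\ip{A}{B}\ge0$. Since $\|\bar x\|^2\le2$, it follows that $\|F\|^2\le8+32+32<81$. Thus $\mu_\theta(z)$ is a minimum of $9$-Lipschitz linear functions of $\theta$, so it is concave and $9$-Lipschitz. The first claim follows because $\ell$ is convex, non-increasing and $\frac12$-Lipschitz.

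If $y=1$, choosing $A=\Psi(x^*)$ in the definition of $f_\theta$ gives $f_\theta(x)\ge\mu_\theta(z)$. If $y=-1$, choosing $B=\Psi(x^*)$ gives $f_\theta(x)\le\max_AJ_\theta(x,A,\Psi(x^*))=-\mu_\theta(z)$. In both cases $yf_\theta(x)\ge\mu_\theta(z)$, which proves the second claim.
\end{proof}

The next lemma is the main step. It shows that the convex relaxation loses nothing relative to the non-convex benchmarks.

\begin{lemma}\label{lem:complete}
Let $\|w\|\le R$, and for $z=(x,x^*,y)$ denote $s:=y\ip{w}{\bar x}$.
\begin{enumerate}
\item For every $\|v\|\le R$ there is a $\theta\in\Theta$ such that for all $z$ with $\phi_v(x^*)\in\{0,1\}$,
\[
L_\theta(z)\le\phi_v(x^*)+(1-\phi_v(x^*))\,\ell(s)+\epsilon/2.
\]
\item For every $M\succeq0$ with $\|M\|\le R$ there is a $\theta\in\Theta$ such that for all $z$, with $\tau:=\ip{M}{\Psi(x^*)}$,
\[
L_\theta(z)\le\tfrac12(1-\tau)^2+\tfrac12[1-\tau s]_+^2.
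\]
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we take $T=\kappa\,w\otimes M\otimes M$ for some $\kappa>0$ and $M\succeq0$. Write $\Psi:=\Psi(x^*)$ and $t(B):=\ip{M}{B}$, and note that $t(B)\ge0$ on $\cK$. Since $T$ is symmetric in its last two arguments, for both values of $y$ we have
\begin{equation}\label{eq:mu}
\mu_\theta(z)=\min_{B\in\cK}\big(q_\theta(B)-q_\theta(\Psi)+\kappa\,s\,t(\Psi)\,t(B)\big).
\end{equation}

For the first part, let $u:=e_0-v$, so that $g:=\ip{u}{\bar x^*}=1-\phi_v(x^*)\in\{0,1\}$. Define
\[
M:=uu^\top,\qquad G:=M-\tfrac12(ue_0^\top+e_0u^\top),\qquad\lambda:=9R^2/\epsilon,
\]
and $\theta:=(-M,\ \lambda\,G\otimes G,\ w\otimes M\otimes M)$. Since $\|u\|\le2R$, we have $\|\theta\|\le4R^2+36\lambda R^4+16R^5\le W$, so $\theta\in\Theta$. Denote $\rho(B):=\ip{G}{B}=t(B)-u^\top Be_0$. Then $q_\theta(B)=-t(B)+\lambda\rho(B)^2$. The penalty vanishes on the true privileged vector, since $t(\Psi)=g^2=g$ and $\rho(\Psi)=g^2-g=0$.

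We claim that the penalty controls every strategy of the opponent:
\begin{equation}\label{eq:penalty}
t(B)\le1+2|\rho(B)|\qquad\text{for all }B\in\cK.
\end{equation}
Indeed, $B\succeq0$ and $B_{00}=1$ give
\[
0\le(u-e_0)^\top B(u-e_0)=t(B)-2u^\top Be_0+1=1+2\rho(B)-t(B).
\]
Let $c:=[1-sg]_+$, so that $c\le1+\sqrt2R\le3R$. By Eq.~(\ref{eq:mu}), the fact that $t(B)\ge0$, and Eq.~(\ref{eq:penalty}),
\begin{align*}
\mu_\theta(z)&=g+\min_{B\in\cK}\big(\lambda\rho(B)^2-(1-sg)\,t(B)\big)\\
&\ge g-c+\min_{B\in\cK}\big(\lambda\rho(B)^2-2c|\rho(B)|\big)\ \ge\ g-c-c^2/\lambda\ \ge\ g-c-\epsilon.
\end{align*}
Hence $L_\theta(z)\le(1-g+c)/2+\epsilon/2$. The term $(1-g+c)/2$ equals $1$ if $g=0$ and $\ell(s)$ if $g=1$. This proves the first part.

For the second part, let $\theta:=(-2M,\ M\otimes M,\ 2w\otimes M\otimes M)$. Then $\|\theta\|\le5R^3\le W$ and $q_\theta(B)=(1-t(B))^2-1$. By Eq.~(\ref{eq:mu}),
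\[
\mu_\theta(z)\ge\min_{t\ge0}\big((1-t)^2+2s\tau t\big)-(1-\tau)^2=1-[1-\tau s]_+^2-(1-\tau)^2,
\]
where the minimum is attained at $t=[1-\tau s]_+$. Applying $\ell$ gives the claim.
\end{proof}

For $\theta\in\Theta$, the payoff $J_\theta$ is concave in $A$ and convex in $B$. Therefore, both training and prediction are convex problems. The following lemma is proved in Appendix~\ref{app:time}.

\begin{lemma}\label{lem:time}
For $\alpha\in(0,1)$, each of the following can be done deterministically, in time polynomial in the input length and in $\log(W/\alpha)$: computing $f_\theta(x)$ up to an additive $\alpha$ for a rational $\theta\in\Theta$, and finding a rational $\theta\in\Theta$ whose average game loss on a given sample is within $\alpha$ of the minimum over $\Theta$.
\end{lemma}

We can now state the algorithm.
\begin{enumerate}
\item Set $\nu:=\lceil4\ln(2/\delta)/\epsilon\rceil$ and $m:=\lceil2p\ln(60W/\epsilon)/\epsilon^2\rceil$. For each $j\le\nu$, draw a fresh sample of size $m$, and find $\theta_j\in\Theta$ that minimizes the average game loss up to $\epsilon$.
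\item Let $f_j$ be the $\epsilon$-approximation of $f_{\theta_j}$ given by Lemma~\ref{lem:time}. Among the classifiers $x\mapsto\sign(f_j(x)-t)$ with $j\le\nu$ and $t\in\reals$, output one with the smallest error on a fresh validation sample.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\beta:=\min\{\PR^{\mathrm{hinge}}_R(\cD),\PR^{\mathrm{soft}}_R(\cD)\}+\epsilon$. We may assume that $\beta<1$. By Lemma~\ref{lem:complete}, there is a $\theta^*\in\Theta$ with $\E[L_{\theta^*}(Z)]\le\beta$.

Let $\tilde L_\theta:=\min\{1,L_\theta\}$, and write $\tilde L_\theta(\cD)$ and $\tilde L_\theta(S)$ for its averages over $\cD$ and over a sample $S\sim\cD^m$. The set $\Theta$ has an $(\epsilon/20)$-net of size at most $(60W/\epsilon)^p$, and $\tilde L_\theta(z)$ is $5$-Lipschitz in $\theta$. Hoeffding's maximal inequality over the net gives
\[
\E_S\Big[\sup_{\theta\in\Theta}\big(\tilde L_\theta(\cD)-\tilde L_\theta(S)\big)\Big]\le\sqrt{\frac{p\ln(60W/\epsilon)}{2m}}+\frac\epsilon2\le\epsilon.
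\]
If $\theta_j$ is computed from $S$, then $\tilde L_{\theta_j}(S)\le L_{\theta_j}(S)\le L_{\theta^*}(S)+\epsilon$. Taking expectations, $\E_S[\tilde L_{\theta_j}(\cD)]\le\beta+2\epsilon$. By Markov's inequality,
\[
\P[\tilde L_{\theta_j}(\cD)>\beta+3\epsilon]\le\frac{\beta+2\epsilon}{\beta+3\epsilon}\le1-\frac\epsilon4.
\]
Hence, with a probability at least $1-\delta/2$, some $j$ has $\tilde L_{\theta_j}(\cD)\le\beta+3\epsilon$.

Fix such a $j$. If $t$ is uniform in $[-1,1]$, then for every $z=(x,x^*,y)$, by Lemma~\ref{lem:sound},
\[
\P_t[\sign(f_j(x)-t)\neq y]=\min\{1,\ell(yf_j(x))\}\le\tilde L_{\theta_j}(z)+\epsilon/2.
\]
Therefore, one of the classifiers in Step 2 has an error of at most $\beta+4\epsilon$. These classifiers induce at most $\nu(m'+1)$ labelings on any $m'$ points. Thus Step 2 can be carried out by sorting, and a validation sample of size $O(\log(\nu/(\epsilon\delta))/\epsilon^2)$ estimates all of their errors up to $\epsilon$ with a probability at least $1-\delta/2$. We conclude that $\err(\hat h,\cD)\le\beta+6\epsilon$ with a probability at least $1-\delta$. Running the algorithm with $\epsilon/7$ gives the stated bound, and the running time follows from Lemma~\ref{lem:time}.
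\end{proof}

Since the algorithm depends on $R$ only through $\log R$, we can take $R$ to be exponentially large. This is why Theorem~\ref{thm:main} requires no margin.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n:=\max\{d,d^*\}+1$, $R_0:=(n2^b)^{n+1}$ and $R:=4R_0^2/\epsilon^2$. By Theorem~\ref{thm:general} and a rescaling of $\epsilon$, it suffices to show that $\PR^{\mathrm{soft}}_R(\cD)\le\PR(\cD)+\epsilon$.

Fix $h\in\cH$, and consider the polyhedra
\begin{align*}
P_1&:=\{w\mid h(x)\ip{w}{\bar x}\ge1\text{ for all }x\in\cX\},\\
P_2&:=\{v\mid\one[h(x)\neq y]\le\phi_v(x^*)\le1\text{ on the support of }\cD\}.
\end{align*}
The first is nonempty because $\cX$ is finite, and the second contains $e_0$. After multiplying by $2^b$, the constraints have integer coefficients of magnitude at most $2^b$. A minimal face of a polyhedron is the solution set of some of its constraints taken as equations. Hence, by Cramer's rule, every minimal face of $P_1$ or $P_2$ contains a point of norm at most $R_0$. The linear function $v\mapsto\E[\phi_v(X^*)]$ is nonnegative on $P_2$, so it attains its minimum on all of some minimal face. We can therefore choose a minimizer $v\in P_2$ and a point $w'\in P_1$, both of norm at most $R_0$.

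Let $w:=w'/\epsilon^2$ and $M:=(e_0-v)(e_0-v)^\top$. Both have norm at most $R$. Consider $z$ in the support of $\cD$, and write $\phi:=\phi_v(x^*)\in[0,1]$ and $s:=y\ip{w}{\bar x}$. The weight of $z$ is $\tau=(1-\phi)^2$. If $\phi<1$, then $h(x)=y$, and so $s\ge1/\epsilon^2$. We bound the loss $\frac12(1-\tau)^2+\frac12[1-\tau s]_+^2$ in two cases:
\begin{itemize}
\item If $\phi>1-\epsilon$, then $\tau\in[0,1]$ and $\tau s\ge0$, so the loss is at most $1\le\phi+\epsilon$.
\item If $\phi\le1-\epsilon$, then $\tau s\ge1$, so the loss is $\frac12(1-\tau)^2\le\frac12(1-\tau)=\frac12\phi(2-\phi)\le\phi$.
\end{itemize}
Thus $\PR^{\mathrm{soft}}_R(\cD)\le\E[\phi_v(X^*)]+\epsilon$. Minimizing over $h$ completes the proof.
\end{proof}

\section{THE COMPUTATIONAL ADVANTAGE AND ITS LIMITS}

We now turn to what cannot be done efficiently. We use the following assumption on standard agnostic learning.

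\begin{quote}
\textbf{(A)} For every constant $\eta\in(0,1/4)$, no efficient algorithm outputs, with a probability at least $2/3$, a classifier with an error of at most $1/2-\eta$ on every distribution over $\cX\times\cY$ with $\OPT\le\eta$.
\end{quote}
\citet{tiegel} derives this hardness from the assumption that the lattice problems SIVP or gapSVP cannot be approximated within polynomial factors in subexponential quantum time. \citet{daniely} derives it from an assumption on refuting random XOR formulas. We also use the following theorem.

\begin{theorem}[\citealp{guruswami}]\label{thm:gr}
For every $\eta\in(0,1/4)$, given a list of labeled points in $\{-1,1\}^d$, it is NP-hard to distinguish the case where some halfspace errs on at most an $\eta$ fraction of the list from the case where every halfspace errs on more than a $1/2-\eta$ fraction.
\end{theorem}

It always holds that $\OPT(\cD)\le\PR(\cD)$. Call $\cD$ \emph{explained} if the two are equal. On explained distributions, the worst-case advantage of high-capacity privileged information is purely computational.

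\begin{theorem}\label{thm:sep}
Consider the task of finding, with a probability at least $0.99$, a classifier with an error of at most $\OPT(\cD)+\epsilon$ for every explained distribution $\cD$.
\begin{enumerate}
\item The task is solved by an efficient algorithm.
\item If $d^*\ge2d$ and $\epsilon<1/64$, its sample complexity is of order $d/\epsilon^2$, whether or not the learner sees $x^*$.
\item Under (A), it is not solved by any efficient algorithm that disregards $x^*$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, it is not solved by any efficient algorithm that outputs a halfspace, even using $x^*$.
\end{enumerate}
For every constant $\eta\in(0,1/4)$, the last two claims hold even if $\OPT(\cD)\le\eta$ and an error of $1/2-\eta$ is accepted.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}.

For the second claim, standard ERM needs $O(d/\epsilon^2)$ examples \citep[Chapter 4]{anthony}. The lower bound $d/(320\epsilon^2)$ of \citet[Theorem 5.2]{anthony} is proved using distributions over a shattered set, which we take to be the standard basis of $\reals^d$. Extend these distributions by letting $x^*$ be the indicator vector of $(x,y)$ among its $2d$ possible values. Then every function of $(x,y)$ is affine in $x^*$, so the distributions are explained. A learner can compute $x^*$ from $(x,y)$, so the lower bound still applies.

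For the third claim, any distribution over $\cX\times\cY$ is the marginal of an explained distribution: let the first privileged coordinate be the zero-one loss of an optimal halfspace, and let the others be zero. An algorithm that disregards $x^*$ would therefore contradict (A).

For the fourth claim, take a list of $N$ labeled points as in Theorem~\ref{thm:gr}, and rescale them by a power of two into the unit ball. Give the $i$th point the privileged vector $e_i\in\reals^N$, and let $\cD$ be uniform over the resulting triplets. This distribution is explained. Running the algorithm and computing the error of its output on the list distinguishes the two cases of Theorem~\ref{thm:gr} with a one-sided error.
\end{proof}

The fourth claim applies to linear SVM+, to weighted linear SVM, and to any efficient method that filters the sample and then fits a halfspace. It is therefore essential that our classifier is not a halfspace.

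Next, we consider the two requirements on the correcting function in Theorem~\ref{thm:main}. The first is that it is affine. A small VC dimension is not a substitute.

\begin{theorem}\label{thm:threshold}
Under (A), Theorem~\ref{thm:main} is false if the functions $\phi_v$ in the definition of $\PR(\cD)$ are replaced by the threshold functions $\one[\phi_v(x^*)<0]$.
\end{theorem}
\begin{proof}
Given a distribution over $\cX\times\cY$, attach to each example the vector $x^*:=y\bar x/2$, using one more bit of precision. Since $\cX$ is finite, an optimal halfspace has a weight vector $w$ with $\ip{w}{\bar x}\neq0$ on $\cX$. Its loss is $\one[\ip{w}{x^*}<0]$, so the modified benchmark equals $\OPT$. An efficient algorithm for this benchmark would contradict (A).
\end{proof}

The second requirement is that $\phi\le1$. One might expect that any affine upper bound on the loss with a small mean would do. We show that this fails in the statistical query model \citep{kearns}. In this model, the algorithm submits functions $\chi:\cX\times\cX^*\times\cY\to[-1,1]$, and receives their expectations up to an adversarial error of a given tolerance. The proof is provided in Appendix~\ref{app:sq}.

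\begin{theorem}\label{thm:sq}
For every $\eta\in(0,1)$ and $c\ge1$ there is a constant $C$ such that for infinitely many $d=d^*$, with $b=O(\log d)$, there is a family of distributions with the following properties.
\begin{enumerate}
\item Each of them has $h\in\cH$ and an affine $\phi$ with $\one[h(X)\neq Y]\le\phi(X^*)\le C$ and $\E[\phi(X^*)]\le\eta$.
\item Any algorithm that makes at most $d^c$ queries of tolerance $d^{-c}$ has, on some distribution in the family, an error larger than $1/2-d^{-c}$ with a probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\section{GENERAL HYPOTHESIS CLASSES}

The game in Section~\ref{sec:alg} relies on the linearity of $\cH$. When the privileged information is categorical, such as the identity of an annotator, a finite version of the game works for general classes. In this section only, $\cX$ is an arbitrary domain and $\cX^*=\{1,\ldots,N\}$. A \emph{consistency oracle} for $\cH\subseteq\cY^\cX$ returns a member of $\cH$ that fits a given labeled sample, or reports that there is none. The proof uses a conflict graph between sources, as in \citet{deng}, and a bipartite vertex cover, as in \citet{gottlieb}.

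\begin{theorem}\label{thm:categorical}
Let $\cH$ have VC dimension $d\ge1$. There is an algorithm that uses $m=\tilde O((dN^2+\log(1/\delta))/\epsilon^2)$ examples, $N^2$ calls to a consistency oracle, and polynomial additional time, such that for every $\cD$, with a probability at least $1-\delta$,
\[
\err(\hat h,\cD)\le\epsilon+\min\big\{\P[X^*\in E]\ \big|\ E\subseteq\cX^*,\ h\in\cH,\ \P[h(X)\neq Y,\ X^*\notin E]=0\big\}.
\]
\end{theorem}
\begin{proof}
Let $S_i^+$ and $S_i^-$ be the positive and the negative training examples with $x^*=i$. Form a bipartite graph with a left vertex of weight $|S_i^+|$ and a right vertex of weight $|S_i^-|$ for each $i$. For each pair $(i,j)$, call the oracle on $S_i^+\cup S_j^-$. If it returns a hypothesis, denote it by $h_{ij}$. Otherwise, connect the left vertex $i$ to the right vertex $j$. Find a minimum-weight vertex cover using maximum flow, and let $I^+$ and $I^-$ be the left and the right vertices outside the cover. Output
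\[
\hat h(x):=\max_{i\in I^+}\min_{j\in I^-}h_{ij}(x),
\]
where an empty maximum is $-1$ and an empty minimum is $1$. This is well defined, since there are no edges between $I^+$ and $I^-$.

On an example in $S_i^+$ with $i\in I^+$, we have $h_{ij}(x)=1$ for all $j\in I^-$, so $\hat h(x)=1$. On an example in $S_j^-$ with $j\in I^-$, we have $h_{ij}(x)=-1$ for all $i\in I^+$, so $\hat h(x)=-1$. Hence the number of training errors is at most the weight of the cover.

Let $(E,h)$ attain the minimum in the statement. Almost surely, $h$ fits $S_i^+\cup S_j^-$ for all $i,j\notin E$, so the two copies of $E$ form a vertex cover. The training error of $\hat h$ is thus at most the fraction of examples with $x^*\in E$. The possible outputs induce at most $4^N(m+1)^{dN^2}$ labelings on any $m$ points, by Sauer's lemma. The claim follows from uniform convergence over these outputs, and from Hoeffding's inequality for the fixed set $E$.
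\end{proof}

\section{DISCUSSION}

Our results show that privileged information can be valuable in the high-capacity regime, where it does not improve the worst-case sample complexity. For halfspaces, it provides a convex surrogate under which an explained outlier costs no more than one mistake. The running time is governed by the linear dimension of the class of correcting functions. By Theorem~\ref{thm:threshold}, the VC dimension cannot play this role.

We have not tried to optimize the polynomials. Each run of Step 1 uses on the order of $d(d^*)^4\log(R/\epsilon)/\epsilon^2$ examples, and each prediction solves a convex-concave game. It remains open whether an efficient algorithm can match the sample complexity of Privileged ERM. It is also open whether Theorem~\ref{thm:main} and Theorem~\ref{thm:categorical} have a common generalization, to affine correcting functions and all classes with an efficient consistency oracle.

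\appendix
\section{DEFERRED PROOFS}

Appendix~\ref{app:time} proves Lemma~\ref{lem:time}, and Appendix~\ref{app:sq} proves Theorem~\ref{thm:sq}.

\subsection{Proof Of The Running Time Bound}\label{app:time}

We use the following standard consequence of the ellipsoid method \citep[Section 4.3, applied to the truncated epigraph]{gls}. Let $C\subseteq\reals^n$ be a convex body that contains a given ball of radius $r_1$ and is contained in a given ball of radius $r_2$. Let $F:C\to\reals$ be convex and $\Lambda$-Lipschitz. Suppose that membership of a rational point in $C$ can be decided in polynomial time, and that $F$ can be evaluated at rational points of $C$ to $k$ bits of accuracy in time polynomial in $k$ and the input length. Then a rational point of $C$ that minimizes $F$ up to $\alpha$ can be found deterministically, in time polynomial in the input length, $n$ and $\log(\Lambda r_2/(\alpha r_1))$.

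\begin{proof}[Proof of Lemma~\ref{lem:time}]
We use the independent entries of symmetric matrices and tensors as coordinates, which changes norms by a constant factor. Membership in $\cK$ and in $\Theta$ can be decided exactly, since positive semidefiniteness can be tested by Gaussian elimination. Within the affine space $\{B_{00}=1\}$, the set $\cK$ contains the ball of radius $1/(2d^*)$ around $\mathrm{diag}(1,\frac1{2d^*},\ldots,\frac1{2d^*})$, and its elements have norm at most $2$. With $r:=1/(2\dim V)$, the set $\Theta$ contains the ball of radius $r$ around $(0,rI,0)$, and its elements have norm at most $W$.

Fix $\theta\in\Theta$. Since $Q\succeq0$, the payoff $J_\theta(x,A,B)$ is convex in $B$ and concave in $A$. It is $O(W)$-Lipschitz in each of them on $\cK$, and it can be evaluated exactly. Hence $\min_BJ_\theta(x,A,B)$ and $\max_AJ_\theta(x,A,B)$ can be computed to $k$ bits in polynomial time, and so can $L_\theta(z)$.

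The function $A\mapsto\min_BJ_\theta(x,A,B)$ is concave and $O(W)$-Lipschitz, as a minimum of such functions. A second application of the ellipsoid method therefore approximates $f_\theta(x)$. By Lemma~\ref{lem:sound}, the average game loss is convex and $5$-Lipschitz on $\Theta$, so it can be minimized in the same way. In both cases the calls are nested to depth two, so the total time is polynomial.
\end{proof}

\subsection{Proof Of The Statistical Query Lower Bound}\label{app:sq}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We approximate a parity by a low-degree polynomial on the typical values of a sum, as in \citet{daniely}, and then use the Fourier argument of \citet{blum}.

Choose a constant integer $k$ such that $k>3cr$, where $r:=\lceil\sqrt{k/\eta}\,\rceil\ge2$. Let $n$ be large, and let $u$ be uniform in $\{-1,1\}^n$. Let $x$ be the vector of all non-constant multilinear monomials in $u$ of degree at most $r$, multiplied by $2^{-b}$, where $b:=\lceil\log_2d\rceil$. The dimension satisfies $d\le n^r$. Set $x^*:=x$. For each set $I\subseteq\{1,\ldots,n\}$ of size $k$, let $\cD_I$ be the distribution with the label $y=\prod_{i\in I}u_i$.

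We first verify the condition on the correcting function. The label is a function of $t:=\sum_{i\in I}u_i$. Since $t$ has a fixed parity, it takes at most $r$ values in the interval $(-r,r)$. Hence there is a polynomial $P$ of degree less than $r$ such that $P(t)=y$ whenever $|t|<r$. Both $P(t)$ and $\phi:=t^2/r^2$ are affine functions of $x=x^*$. The halfspace $h:=\sign P(t)$ errs only if $|t|\ge r$, and in that case $\phi\ge1$. In addition, $0\le\phi\le k^2=:C$ and $\E[\phi]=k/r^2\le\eta$.

For the lower bound, let $\alpha:=d^{-c}$. Any query can be written as $\chi_0(u)+y\chi_1(u)$ with $|\chi_1|\le1$. Its expectation under $\cD_I$ is $\E[\chi_0]+\widehat{\chi_1}(I)$, where $\widehat{\chi_1}(I)$ is the Fourier coefficient of $\chi_1$ at $I$. Let the oracle answer $\E[\chi_0]$ whenever this is within the tolerance, and answer truthfully otherwise.

Fix the randomness of the algorithm, and consider its run when every answer is $\E[\chi_0]$. This run does not depend on $I$. By Parseval's identity, each of its queries has $|\widehat{\chi_1}(I)|>\alpha$ for at most $\alpha^{-2}$ sets $I$. Its output has an error of at most $1/2-\alpha$ under $\cD_I$ only if the Fourier coefficient of the output at $I$ is at least $2\alpha$, which again holds for at most $\alpha^{-2}$ sets. For every other $I$, this is the actual run on $\cD_I$, and the error is larger than $1/2-\alpha$. Thus, for a uniformly random $I$, the probability of success is at most
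\[
\frac{(d^c+1)\,d^{2c}}{\binom nk}\le\frac{2n^{3cr}}{\binom nk}=o(1).
\]
Averaging over the randomness of the algorithm, the same bound holds for some fixed $I$, as claimed.
\end{proof}

\end{document}
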